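# Linked Extreme-Point Formulations for Sums of Multilinear Terms over Positive Boxes: A Rank-Width Dichotomy for Substitution-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the size of exact convex formulations for sums of multilinear terms whose variables have positive lower bounds, as voltage magnitudes do. The governing parameter is the rank-width $k$, over the rationals, of the incidence graph of terms and variables. When $k$ is bounded and the variable ranges come from a fixed finite list, linking extreme-point multipliers on shared products gives the convex hull in polynomial size.

The main result is a converse for every overlap pattern. Fix a pattern with $k\ge2$, give each term a private factor, include the linear terms, and replace every factor by a product of $N$ variables in a common interval $[l,u]$, $0<l<u$. For suitable coefficients, every linear or second-order cone formulation of the hull has size at least $N^{k/2-o(1)}$ as $N\to\infty$, while linking achieves $O(N^{2k})$. On the unit box, size $O(N)$ suffices. Hence, over $[l,u]$, a class of patterns closed under these substitutions has such formulations of polynomial size if and only if its rank-width is bounded.

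## Nomenclature

**Sets and Parameters**

- $V,\ \mathcal T$ – set of variables, family of terms
- $H=(V,\mathcal T)$ – overlap pattern
- $E$ – disjoint union of $V$ and $\mathcal T$
- $A\in\{0,1\}^{\mathcal T\times V}$ – incidence matrix
- $d$ – largest degree of a term
- $\tau$ – number of distinct intervals among the sides of the box
- $\kappa,\ k$ – cut-rank function, width

**Continuous variables**

- $x_i$ – original variable
- $w_T$ – lifted variable for $\prod_{i\in T}x_i$
- $\lambda_{\nu,o}$ – multiplier of state $o$ at tree node $\nu$

**Notation.** A formulation of a polytope may use auxiliary variables and linear equations freely. Its *size* is the number of linear inequalities plus the total dimension of its second-order cone (SOC) constraints. The least size of a formulation of $P$ is $\operatorname{size}(P)$. All upper bounds below are attained by linear formulations.

## 1 Introduction

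Convexifying a sum of multilinear terms is a basic step in global optimization. The extreme-point representation gives the convex hull of one term [2], but treating terms separately loses the information carried by shared factors. Sundar, Nagarajan, Misra, Lu, Coffrin and Bent [1] met this difficulty in the Quadratic Convex (QC) relaxation of AC Optimal Power Flow. They proved that one equation linking two sets of multipliers gives the convex hull of $\alpha x_1x_2x_3+\alpha' x_1x_2x_4$ over a box. Their theorem raises two questions. Which sums can be convexified compactly by linking shared products? Can any other formulation do substantially better?

Earlier work falls into three groups.

(i) On the unit box, Del Pia and Khajavirad described the hull for $\gamma$-acyclic hypergraphs [3] and gave polynomial-size formulations for $\beta$-acyclic ones [4]. They also showed that the complete edge relaxation, whose size is exponential in the degree, is exact precisely for $\alpha$-acyclic hypergraphs [5].

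(ii) Bounded treewidth gives compact formulations [7]. Converse results are known for quadratic functions [8], for signed hypergraphs of bounded rank [6], and for suitably chosen families of instances [9].

(iii) On boxes with nonzero bounds, hulls have been studied for symmetric polynomials, including a single monomial [10].

These results leave open the case of general sums of unbounded degree with positive lower bounds. Translating the box to $[0,1]^V$ does not help, because it expands a term of degree $d$ into $2^d$ monomials. This article treats that case. In particular, we show that

1. Linking along a tree gives the hull with at most $|E|(d+1)^{2\tau k}$ multipliers.
2. For every fixed pattern of width $k\ge2$, substituting products of $N$ variables in $[l,u]$, $0<l<u$, as specified in Sec. 2.2, produces a sum whose hull needs size $N^{k/2-o(1)}$. Thus no linear or SOC formulation improves the exponent of linking by more than a factor of four.
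3. For classes closed under these substitutions, polynomial size over $[l,u]$ is equivalent to bounded width.
4. On every fixed network of branch-width $b\ge3$, the convex hull of the consistent choices among $N$ equal pieces of each phase angle difference has size $N^{\Theta(b)}$ ($N$ even, power balance not imposed).

The first item adapts the branch-width dynamic program of Cunningham and Geelen [11] and the junction-tree construction [12]. The second is the main contribution. It is similar in spirit to the theorem of Marx [13] on binary constraint satisfaction over arbitrary graphs, which is conditional and loses a logarithmic factor in the exponent. The bound here concerns formulations rather than algorithms, is unconditional, and loses only a constant factor.

The proof borrows three tools. Slack matrices that count violated parity constraints were used by Göös, Jain and Watson [14]. The decomposition of rectangles and the inner-product estimate come from [15,16]. Their combination with a signed density follows [17]. To the best of our knowledge, the new step is to run this argument over the subspaces of an arbitrary linear code and to obtain the signed density from a tangle. No grid minor or routing is needed.

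## 2 The Linked Extreme-Point Formulation

This section defines the hull and the width, presents the formulation, and establishes its properties.

### 2.1 Sums of Multilinear Terms

A *pattern* $H=(V,\mathcal T)$ is a finite set $V$ with a finite family $\mathcal T$ of nonempty subsets covering it. We assume $|E|\ge3$. For a box $B\subset\mathbb R^V$, let

$$P(H)=\operatorname{conv}\Big\{(x,w):\ x\in B,\ \ w_T=\prod_{i\in T}x_i\ \ \forall T\in\mathcal T\Big\}.$$

By multilinearity, it suffices to let $x$ range over the vertices of $B$. For coefficients $\alpha\in\mathbb R^{\mathcal T}$, let $P_\alpha(H)$ be the convex hull of the graph of $\sum_T\alpha_T\prod_{i\in T}x_i$ over $B$. It is a projection of $P(H)$, so $\operatorname{size}(P_\alpha(H))\le\operatorname{size}(P(H))$.

### 2.2 Width and Substitution

For $X\subseteq E$, define

$$\kappa^+(X)=\operatorname{rank}_{\mathbb Q}A[\mathcal T\setminus X,\ V\cap X],\qquad \kappa(X)=\kappa^+(X)+\kappa^+(E\setminus X).$$

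Consider a tree with leaf set $E$ whose internal nodes have degree three. Each edge splits $E$ into two *sides*, which have the same value of $\kappa$. The width of the tree is the largest of these values. The *width* $k$ of $H$ is the least width of such a tree.

This is the $\mathbb Q$-rank-width of the incidence graph. It is bounded on a class exactly when ordinary rank-width, or clique-width, is bounded [19]. The same tree construction defines the *branch-width* of any symmetric submodular function.

A class of patterns is *substitution-closed* if it is closed under the following operations.

- (S1) Multiply one term by a new variable.
- (S2) Add a linear term $\{i\}$.
- (S3) Replace a variable, in all terms containing it, by the product of two new variables.

For example, the two trilinear terms of [1] arise from two copies of $v_iv_j$ by (S1).

Let $H^{(N)}$ be obtained from $H$ by applying (S1) to every term, then (S2) to every variable, and then (S3) until every variable has become a product of $N$ variables. It has a block $B_e$ of $N$ variables for each $e\in E$, and its terms are

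$$B_e\quad(e\in E),\qquad\qquad B_T\cup\bigcup_{i\in T}B_i\quad(T\in\mathcal T).$$

### 2.3 A Formulation using Linking Constraints

For $X\subseteq E$ and a vertex $x$ of $B$, collect the partial products that $X$ contributes to the terms outside it:

$$\pi_X(x)=\Big(\prod_{i\in T\cap X}x_i\Big)_{T\in\mathcal T\setminus X}.$$

Let $O(X)$ be the set of these vectors.

Fix a tree as in Sec. 2.2. An internal node $\nu$ splits $E$ into three parts $X_1,X_2,X_3$. A *state* of $\nu$ is a triple $o\in O(X_1)\times O(X_2)\times O(X_3)$. A state labels both sides of each edge at $\nu$. Side $X_1$ receives $o_1$, and side $X_2\cup X_3$ receives the coordinatewise product of $o_2$ and $o_3$ on $\mathcal T\cap X_1$. The other two edges are labeled in the same way.

At the node $\nu(i)$ adjacent to a variable $i$, the label of $\{i\}$ specifies a value $x_i(o)$. At the node $\nu(T)$ adjacent to a term $T$, the label of $E\setminus\{T\}$ is a number $w_T(o)$. The formulation is given in Model 1.

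---

**Model 1** Linked extreme-point formulation

$$\lambda_{\nu,o}\ge0,\qquad\sum_o\lambda_{\nu,o}=1\qquad\text{for every internal node }\nu, \tag{1a}$$

$$\sum_{o\text{ labels }\nu\nu'\text{ by }\sigma}\lambda_{\nu,o}\ =\sum_{o'\text{ labels }\nu\nu'\text{ by }\sigma}\lambda_{\nu',o'}\qquad\text{for adjacent internal }\nu,\nu'\text{ and label pairs }\sigma, \tag{1b}$$

$$x_i=\sum_o\lambda_{\nu(i),o}\,x_i(o),\qquad w_T=\sum_o\lambda_{\nu(T),o}\,w_T(o)\qquad\forall i\in V,\ T\in\mathcal T. \tag{1c}$$

---

Constraint (1b) requires neighboring sets of multipliers to assign the same distribution to the products they share.

### 2.4 Theoretical Properties of the Linked Formulation

**Theorem 1.** *For every box and every tree, the projection of Model 1 onto $(x,w)$ is $P(H)$. For a tree of width $k$, the model has at most $|E|(d+1)^{2\tau k}$ multipliers.*

*Proof.* See Sec. 2.5. ∎

**Theorem 2.** *Fix a pattern $H$ of width $k\ge2$. Let all variables of $H^{(N)}$ range over $[l,u]$, where $0<l<u$. There are coefficients $\alpha$, depending on $N$, such that*

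$$N^{k/2-o(1)}\ \le\ \operatorname{size}\big(P_\alpha(H^{(N)})\big)\ \le\ \operatorname{size}\big(P(H^{(N)})\big)\ \le\ O(N^{2k})\qquad(N\to\infty).$$

*The error term and the implied constant depend on $H$, but not on $l$ or $u$.*

*Proof.* See Sec. 2.6. ∎

**Theorem 3.** *Fix a finite list of intervals that includes some $[l,u]$ with $0<l<u$, and consider all boxes with sides from this list. For a substitution-closed class $\mathcal H$, the following are equivalent.*

*(a) The patterns in $\mathcal H$ have bounded width.*

*(b) For suitable trees, Model 1 has size polynomial in $|E|$, uniformly over $H\in\mathcal H$ and these boxes.*

*(c) The hulls $P_\alpha(H)$ have linear or SOC formulations of size polynomial in $|E|$, uniformly over $H\in\mathcal H$, these boxes and all $\alpha$.*

*Proof.* Theorem 1 gives (a)⇒(b)⇒(c). Suppose (c) holds with a polynomial of degree $s$, and let $H\in\mathcal H$ have width $k\ge2$. The pattern $H^{(N)}$ belongs to $\mathcal H$ and has $O(N)$ variables and terms. Theorem 2 then gives $k\le2s$. ∎

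For fixed $k$, a tree of width at most $k$ can be found in polynomial time when one exists [20].

Some closure hypothesis is necessary in Theorem 3. Otherwise one could pad each pattern with exponentially many isolated linear terms, which makes its full extreme-point formulation polynomial in $|E|$.

The lower bound fails when $l=0$. On the unit box, (S1) and (S3) each attach the four McCormick inequalities of a new product along a single $0/1$ coordinate. Gluing along such a coordinate is exact, since its mean determines its distribution. Hence $P(H^{(N)})$ has size $O(N)$ on the unit box for every fixed $H$.

### 2.5 Proof of Theorem 1

A vertex $x$ of $B$ defines the state $(\pi_{X_1}(x),\pi_{X_2}(x),\pi_{X_3}(x))$ at every internal node. Giving these states weight one satisfies Model 1. The projection therefore contains $P(H)$.

Conversely, let $\lambda$ be feasible. Root the tree at an internal node and draw its state according to $\lambda$. Moving away from the root, draw each further state according to its multipliers, conditioned on the labels already placed on the edge to its parent. By (1b) this is well defined, and the state of each node $\nu$ has distribution $\lambda_{\nu,\cdot}$.

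The labels at the variable leaves specify a random vertex $\hat x$ of $B$. We claim that every side $X$ has label $\pi_X(\hat x)$. For a variable leaf this is the definition of $\hat x$. For a term leaf, $O(X)$ has only one element. Any other side is the union of two smaller sides and its label is the product of theirs, so the claim follows by induction.

In particular, the label of $E\setminus\{T\}$ is $\prod_{i\in T}\hat x_i$. Taking expectations in (1c) shows that $(x,w)\in P(H)$.

It remains to count states. For each of the $\tau$ intervals and each $T\in\mathcal T\setminus X$, count the variables of $T\cap X$ that have this interval and are at their upper bound. These $\tau$ count vectors determine $\pi_X(x)$. Each lies in the column space of $A[\mathcal T\setminus X,V\cap X]$. It is therefore determined by $\kappa^+(X)$ fixed coordinates, which take values in $\{0,\dots,d\}$. Hence $|O(X)|\le(d+1)^{\tau\kappa^+(X)}$.

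At an internal node, splitting the rows between $X_1$ and $X_2$ gives

$$\kappa^+(X_3)\le\kappa^+(E\setminus X_1)+\kappa^+(E\setminus X_2).$$

Thus $\sum_j\kappa^+(X_j)\le\kappa(X_1)+\kappa(X_2)\le2k$. Each of the $|E|-2$ internal nodes has at most $(d+1)^{2\tau k}$ states. ∎

### 2.6 Proof of Theorem 2

**Upper bound.** Each of (S1)–(S3) adds to the incidence graph either a vertex with one neighbor or a twin of an existing vertex. Make the new vertex a sibling of that neighbor or twin in the tree. The matrix of an old cut gains only a zero or repeated row or column, so $\kappa$ is unchanged. The three edges at the new internal node have $\kappa\le1$.

The resulting tree for $H^{(N)}$ has $|E|-2$ old internal nodes and $O(N)$ new ones. The degree is $O(N)$ and $\tau=1$. The count in Sec. 2.5 gives $O(N^{2k})+O(N\cdot N^2)=O(N^{2k})$ multipliers.

**Lower bound.** We use a family of matrices attached to a linear code. Let $p$ be prime and let $C\subseteq\mathbb F_p^E$ be a subspace. Write $C|_X$ for its projection onto $X$, and $C_X$ for its vectors supported in $X$. The connectivity function of $C$ is

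$$\kappa_C(X)=\dim C|_X-\dim C_X=\dim C|_X+\dim C|_{E\setminus X}-\dim C.$$

It is symmetric and submodular.

For $c=(c^0,\dots,c^{L-1})\in C^L$, put $c_e=(c_e^0,\dots,c_e^{L-1})\in\mathbb F_p^L$. Use the same notation for $y\in(C^\perp)^L$. For $b\in\mathbb F_p^E$ with $\sum_eb_e=1$, define

$$S_L(c;y,b)=\big|\{e\in E:\ \langle c_e,y_e\rangle\ne b_e\}\big|-1. \tag{2}$$

Since $\sum_e\langle c_e,y_e\rangle=0$, this matrix is nonnegative. A polytope *realizes* $S_L$ if it contains points indexed by $c$, and has nonnegative affine functions indexed by $(y,b)$, whose values at those points are given by (2).

**Lemma 4.** *Fix $p$ and $C$, and suppose that $\kappa_C$ has branch-width $k\ge2$. Every polytope realizing $S_L$ has size at least $p^{(k/2-o(1))L}$ as $L\to\infty$, with an error term independent of the polytope.*

The lemma is proved in Sec. 2.6.1. To apply it, choose $p$ larger than the absolute value of every minor of $A$, and put

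$$C=\{(s,As):s\in\mathbb F_p^V\}.$$

Submatrices of $A$ have the same rank over $\mathbb F_p$ as over $\mathbb Q$. Hence $\dim C|_X=|V\cap X|+\kappa^+(E\setminus X)$, and so $\kappa_C=\kappa$.

*Step 1: an inequality on integers.* Let $\beta=dp$ and $L=\lfloor\log_\beta N\rfloor$. For an integer $0\le j<\beta^L$, let $[j]\in\mathbb F_p^L$ be its vector of base-$\beta$ digits, reduced modulo $p$. Every such $j$ is *admissible* for a term. It is admissible for a variable if all its digits are less than $p$.

Given $(y,b)$, define $f_e:\mathbb Z\to\{0,1\}$ by

$$f_e(j)=0\iff j\text{ is admissible for }e\text{ and }\langle[j],y_e\rangle=b_e.$$

For every $s\in\mathbb Z^V$, the vector $t=(s,As)$ satisfies

$$\sum_{e\in E}f_e(t_e)\ge1. \tag{3}$$

This is clear if some $s_i$ is not admissible. Otherwise no carries occur in computing $As$, because $d(p-1)<\beta$. Then $([t_e])_{e\in E}$ is an element $c$ of $C^L$, and the left side of (3) equals $S_L(c;y,b)+1$. Every $c\in C^L$ arises from exactly one admissible $s$, and for this $s$ we have $0\le t_e<N$ for all $e$.

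*Step 2: transfer to the multilinear hull.* Let $r=u/l>1$. At a vertex of the box, write $x_j=l\,r^{z_j}$, where $z_j=(x_j-l)/(u-l)\in\{0,1\}$. Let $n_e$ be the sum of $z$ over $B_e$, and put $t_i=n_i$ and $t_T=\sum_{i\in T}n_i$. Up to positive constant factors, the terms of $H^{(N)}$ are $r^{n_e}$ and $r^{t_T+n_T}$.

Let $\mu=2/(r-1)^2$. For any $f:\{0,\dots,N\}\to\{0,1\}$, the sequence $h(j)=f(j)+\mu r^j$ has nondecreasing differences. Number the variables of $B_e$ from $1$ to $N$ and set

$$F_e[f]=h(0)+\sum_{j=1}^N\big(h(j)-h(j-1)\big)z_j-\mu r^{n_e}.$$

At every vertex, $F_e[f]\ge f(n_e)$. Equality holds when the ones of $z$ form an initial segment of $B_e$.

By strict convexity, $\psi(j)=r^j-r^N-r^N(j-N)\ln r$ vanishes at $N$ and is positive elsewhere. Choose $\mu'$ so that $\mu'\psi(j)\ge1$ for every integer $j\ne N$. Define

$$G_i=F_i[f_i],\qquad G_T=F_T\big[j\mapsto f_T(N-j)\big]+\mu'\,\psi(t_T+n_T).$$

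If $t_T+n_T=N$, then $G_T\ge f_T(t_T)$. Otherwise $G_T\ge1$. Thus $G_e\ge f_e(t_e)$ for all $e$, and (3) gives

$$\sum_{e\in E}G_e-1\ge0\quad\text{at every vertex of the box.} \tag{4}$$

The left side of (4) is an affine function of $x$ plus

$$\mu'\sum_{T\in\mathcal T}r^{t_T+n_T}-\mu\sum_{e\in E}r^{n_e}.$$

This is a weighted sum of the terms of $H^{(N)}$, and its coefficients $\alpha$ do not depend on $(y,b)$. So (4) is a valid affine inequality for the single polytope $P_\alpha(H^{(N)})$.

Given $c\in C^L$, take the admissible $s$ from Step 1. Choose the vertex with $n_i=s_i$ and $n_T=N-t_T$, placing the ones first in every block. There the left side of (4) equals $S_L(c;y,b)$. Hence $P_\alpha(H^{(N)})$ realizes $S_L$.

By Lemma 4,

$$\liminf_{N\to\infty}\frac{\log\operatorname{size}\big(P_\alpha(H^{(N)})\big)}{\log N}\ \ge\ \frac k2\cdot\frac{\log p}{\log(dp)}.$$

The coefficients $\alpha$ do not depend on $p$, and the bound does not depend on $l$ or $u$. Letting $p\to\infty$ completes the proof. ∎

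#### 2.6.1 Proof of Lemma 4

Put $m=|E|$, $q=p^L$ and $\omega=e^{2\pi\mathrm i/p}$. Fix $\varepsilon\in(0,1/2)$.

We use the duality between branch-width and tangles [18]. Since $\kappa_C$ has branch-width $k$, there is a family of sets $X\subseteq E$ with $\kappa_C(X)<k$, called *small*, such that:

- (T1) If $\kappa_C(X)<k$, then $X$ or $E\setminus X$ is small.
- (T2) No three small sets, not necessarily distinct, cover $E$.
- (T3) No set $E\setminus\{e\}$ is small.

In particular, $E$ is not small. The empty set and all singletons are small, because $\kappa_C(\{e\})\le1<k$.

Define

$$\mathcal S=\{a\in\mathbb F_p^E:\ \operatorname{supp}a\text{ is small}\},\qquad D=\sum_{a\in\mathcal S}\omega^{a\cdot h},\qquad h_e=b_e-\langle c_e,y_e\rangle.$$

Since $\mathcal S=-\mathcal S$, the function $D$ is real. Also $|D|\le p^m$.

Choose $c$, $y$ and $b$ independently and uniformly. Then $h$ is uniform on the hyperplane $\sum_eh_e=1$. Hence $\mathbb E\,\omega^{a\cdot h}=0$ unless $a$ is a constant vector.

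Let $\delta_e$ be a unit vector and let $j\in\mathbb F_p$. The only $a\in\mathcal S$ for which $a+j\delta_e$ is constant is $a=-j\delta_e$, since any other candidate has support $E$ or $E\setminus\{e\}$. Therefore $\mathbb E[D\,\omega^{jh_e}]=1$ for every $j$. Taking $j=0$ gives $\mathbb ED=1$, and averaging over $j$ gives $\mathbb E[D\,\mathbf 1_{h_e=0}]=1$. Since $S_L=\sum_e\mathbf 1_{h_e\ne0}-1$,

$$\mathbb E[D\,S_L]=-1. \tag{5}$$

The next result shows that no rectangle has a substantially negative correlation with $D$.

**Lemma 5.** *Let $\eta=p^mq^{-\varepsilon}$ and $\gamma=(m+1)^2p^mq^{-(1/2-\varepsilon)k}$. For every $b$ and all $U\subseteq C^L$, $U'\subseteq(C^\perp)^L$,*

$$\mathbb E_{c,y}\big[(D+\eta)\,\mathbf 1_U(c)\,\mathbf 1_{U'}(y)\big]\ge-\gamma.$$

A nonnegative rank-one matrix $M(c;y,b)$ with entries at most $K$ is $K$ times the product of two functions with values in $[0,1]$. Writing each function as an average of the indicators of its level sets, Lemma 5 gives

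$$\mathbb E[(D+\eta)M]\ge-K\gamma. \tag{6}$$

On the other hand, $0\le S_L\le m$, so for large $L$ equation (5) gives

$$\mathbb E[(D+\eta)S_L]\le-\tfrac12. \tag{7}$$

Suppose that a polytope realizing $S_L$ has a linear formulation of size $R$. By the factorization theorem of Yannakakis [21], $S_L$ is a sum of at most $R+1$ nonnegative rank-one matrices. Their entries are at most $m$. Equations (6) and (7) give $R+1\ge1/(2m\gamma)$.

For an SOC formulation of size $R$, let

$$\mathcal L=\{\xi\in\mathbb R^3:\|(\xi_1,\xi_2)\|\le\xi_0\}.$$

This cone is isomorphic to the cone of $2\times2$ positive semidefinite matrices. A second-order cone of dimension $j$ can be represented with at most $j$ copies of it. We use three published results.

- By the conic factorization theorem [22], $S_L$ is a sum of at most $R+1$ matrices of the form $\langle\xi(c),\xi'(y,b)\rangle$ with $\xi,\xi'\in\mathcal L$.
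- A matrix with entries in $[0,m]$ and a $2\times2$ semidefinite factorization has one whose factors have operator norm at most $\sqrt{2m}$ [23]. So in each summand we may assume that $\xi$ and $\xi'$ have norm $O(1)$.
- For $0<\gamma\le1/2$, there is a polyhedral cone $\mathcal K$, described by $O(\log(1/\gamma))$ inequalities in a lifted space, with $\mathcal L\subseteq\mathcal K\subseteq\{\xi:\|(\xi_1,\xi_2)\|\le(1+\gamma)\xi_0\}$ [24].

Here and below, implied constants depend only on $p$ and $m$.

For $\xi'\in\mathcal L$, the linear function $\xi\mapsto\langle\xi,\xi'\rangle+\gamma\xi_0\xi'_0$ is nonnegative on $\mathcal K$. By Farkas' lemma, it is a nonnegative combination of the inequalities describing $\mathcal K$. Each summand is therefore within $O(\gamma)$, entrywise, of a sum of $O(\log(1/\gamma))$ nonnegative rank-one matrices with entries $O(1)$.

Equations (6) and (7) now give

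$$R+1=\Omega\!\left(\frac1{\gamma\log(1/\gamma)}\right).$$

Since $\varepsilon$ is arbitrary, the lemma follows. ∎

#### 2.6.2 Proof of Lemma 5

*Step 1: rank bounds the connectivity of the support.* For $a\in\mathbb F_p^E$, consider the bilinear form

$$\Phi_a(v,v')=\sum_ea_ev_ev'_e\qquad\text{on }C\times C^\perp.$$

We claim that

$$\kappa_C(\operatorname{supp}a)\le\operatorname{rank}\Phi_a. \tag{8}$$

Let $X=\operatorname{supp}a$. The left kernel of $\Phi_a$ is $C_1=\{v\in C:(a_ev_e)_e\in C\}$, and its codimension in $C$ is $\operatorname{rank}\Phi_a$. Hence $\dim C_1|_X\ge\dim C|_X-\operatorname{rank}\Phi_a$. Multiplication by $a$ maps $C_1|_X$ injectively into $C_X$. This proves (8).

*Step 2: a partition of the rectangle.* Put $\theta=1/2+\varepsilon$. Partition $U$ greedily. While the remainder $U_0$ is nonempty, choose a subspace $W\subseteq C$ and a coset $K$ of $W^L$ in $C^L$ that maximize

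$$|U_0\cap K|\;q^{\theta\operatorname{codim}W}.$$

Remove $U_0\cap K$ and call it a *piece of type $W$*. Maximality has two consequences.

- (P1) If $W_1\subseteq W$ has codimension $\sigma$ in $W$, then each coset of $W_1^L$ contains at most a fraction $q^{-\theta\sigma}$ of the piece.
- (P2) The union of all pieces whose type has codimension $j$ has density at most $q^{-(1-\theta)j}$ in $C^L$.

To see (P2), consider the first time such a piece is chosen. All the pieces in question lie in the current remainder $U_0$. Comparison with the choice $W=C$ gives

$$|U_0|\le|K|\,q^{\theta j}=|C^L|\,q^{-(1-\theta)j}.$$

Partition $U'$ in the same way, using subspaces $W'\subseteq C^\perp$. Call a product of two pieces *good* if $\operatorname{codim}W+\operatorname{codim}W'<k$. By (P2), the other products have total density at most $(m+1)^2q^{-(1/2-\varepsilon)k}$. Together they contribute at least $-\gamma$ to the expectation.

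It remains to show that $D+\eta$ has nonnegative mean on a good product. Fix one, and define the subspace

$$\mathcal A=\{a\in\mathbb F_p^E:\ \Phi_a\text{ vanishes on }W\times W'\}.$$

*Step 3: characters in $\mathcal A$.* Every $a\in\mathcal A$ satisfies

$$\operatorname{rank}\Phi_a\le\operatorname{codim}W+\operatorname{codim}W'<k.$$

Let $a,a'\in\mathcal S\cap\mathcal A$ and put $X=\operatorname{supp}(a+a')$. By (8), $\kappa_C(X)<k$. The sets $\operatorname{supp}a$, $\operatorname{supp}a'$ and $E\setminus X$ cover $E$. So $E\setminus X$ is not small by (T2), and $X$ is small by (T1).

Thus $\mathcal S\cap\mathcal A$ is a subspace. The character sum $\sum_{a\in\mathcal S\cap\mathcal A}\omega^{a\cdot h}$ therefore equals either $0$ or $|\mathcal S\cap\mathcal A|$. In particular, it is nonnegative at every point.

*Step 4: characters outside $\mathcal A$.* Let $a\notin\mathcal A$. The restriction of $\Phi_a$ to $W\times W'$ has some rank $\sigma\ge1$. Let $W_1\subseteq W$ and $W_1'\subseteq W'$ be its kernels, each of codimension $\sigma$.

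Write the points of the two pieces as $c=\bar c+v$ and $y=\bar y+v'$, with $\bar c,\bar y$ fixed, $v\in W^L$ and $v'\in(W')^L$. Then

$$\omega^{a\cdot h}=\chi(c)\,\chi'(y)\;\omega^{-\sum_{j}\Phi_a(v^j,\,v'^j)},$$

where $\chi$ and $\chi'$ have modulus one. The last factor depends only on the cosets of $v$ and $v'$ modulo $W_1^L$ and $(W_1')^L$. It defines a $q^\sigma\times q^\sigma$ Fourier matrix, whose operator norm is $q^{\sigma/2}$.

For each coset, sum $\chi$ over the points of the first piece in that coset and divide by the size of the piece. The resulting vector has $\ell_1$ norm at most one. By (P1), its entries have modulus at most $q^{-\theta\sigma}$. Its Euclidean norm is thus at most $q^{-\theta\sigma/2}$. The same holds for $\chi'$ and the second piece.

The mean of $\omega^{a\cdot h}$ on the product therefore has modulus at most

$$q^{\sigma/2-\theta\sigma}\le q^{-\varepsilon}.$$

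There are at most $p^m$ such characters. Together with Step 3, this shows that the mean of $D$ on a good product is at least $-\eta$. ∎

## 3 Applications

### 3.1 Acyclic Patterns

The incidence graph of a connected $\gamma$-acyclic hypergraph can be built by adding pendant vertices and twins [25,26]. By the tree construction in Sec. 2.6, its width is at most one. Theorem 1 therefore gives a formulation of size $|E|(d+1)^{2\tau}$ on any box.

The polynomial-size result for $\beta$-acyclic hypergraphs [4], in contrast, does not extend to any interval $[l,u]$ with $0<l<u$. Take $2n$ variables and let the terms be all sets of consecutive indices. This pattern is $\beta$-acyclic. With $r$ and $z$ as in Sec. 2.6, put $t_j=z_1+\dots+z_{2j}$.

At integer points, $r^t$ lies on or above the line through its values at $j$ and $j+1$, with equality only at those two points. Hence the conditions $t_j\in\{j,j+1\}$, $j=1,\dots,n$, define a face of $P(H)$.

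Write $t_j=j+\zeta_j$, with $\zeta_0=0$. Every $\zeta\in\{0,1\}^n$ occurs on this face, because $1+\zeta_j-\zeta_{j-1}\in\{0,1,2\}$. For $i<j$, the term on the indices $2i+1,\dots,2j$ is a positive multiple of

$$r^{\zeta_j-\zeta_i}=\big(1+(r-1)\zeta_j\big)\big(1+(r^{-1}-1)\zeta_i\big).$$

The face thus maps affinely onto the correlation polytope $\operatorname{conv}\{\zeta\zeta^{\mathsf T}\}$. Every linear formulation of that polytope has at least $1.5^n$ inequalities [27], and so does every linear formulation of $P(H)$.

### 3.2 Piecewise Relaxations of Phase Angle Differences

Piecewise QC relaxations [28] partition the ranges of phase angle differences and select pieces with binary variables. Lemma 4 determines the order of the exponent needed to link these selections exactly across a network.

Let $G$ be a simple graph. Divide a common range $[-\theta^m,\theta^m]$ into $N$ equal closed intervals, with $N$ even. A selection of one interval per branch is *consistent* if there are bus angles for which every difference $\theta_i-\theta_j$ lies in its selected interval. Let $Q_N(G)$ be the convex hull of the indicator vectors of consistent selections. Power balance is not imposed.

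**Theorem 6.** *For every fixed graph $G$ of branch-width $\operatorname{bw}\ge3$, as $N\to\infty$,*

$$N^{(\operatorname{bw}-1)/2-o(1)}\le\operatorname{size}(Q_N(G))\le O\big(N^{3\operatorname{bw}/2}\big).$$

*Proof.* Scale the intervals to unit length, so that their endpoints are integers.

By total unimodularity, each consistent selection is attained by integer bus angles. After fixing one angle in each component, these have magnitude $O(N)$. The graph has a tree decomposition with bags of size at most $3\operatorname{bw}/2$ [18]. Assign each branch to one bag containing its ends. Introduce a multiplier for each assignment of angles in a bag together with compatible intervals for its branches, and link adjacent bags on their common angles. The sampling argument of Sec. 2.5 shows that this formulation is exact, which proves the upper bound.

For the lower bound, let $E$ now be the set of $m$ branches, oriented arbitrarily. Let $C\subseteq\mathbb F_p^E$ be the space of differences of bus potentials. The branch-width of $G$ equals that of its cycle matroid [29], whose connectivity function is $\kappa_C+1$ in the convention of that paper. Hence $\kappa_C$ has branch-width $\operatorname{bw}-1$.

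Put $\beta=mp$, and take the largest $L$ with $(m+1)\beta^L\le N/2$. Call a number admissible if it equals

$$(m+1)\sum_{j<L}\beta^j\sigma_j\qquad\text{with integer digits }|\sigma_j|<p.$$

The digits are unique, and each interval contains at most one admissible number. Given $(y,b)$, give an interval of branch $e$ cost zero if it contains an admissible number whose digit vector $\sigma$ satisfies $\langle\sigma,y_e\rangle=b_e$ modulo $p$. Give it cost one otherwise.

Suppose every interval of a consistent selection contains an admissible number. Around any cycle, the signed sum of these numbers is a multiple of $m+1$ with magnitude at most $m$, so it is zero. The signed sum in each digit position has magnitude less than $\beta$, so it is zero as well. The digits therefore define an element $c\in C^L$, and the total cost is $S_L(c;y,b)+1$.

It follows that every consistent selection has cost at least one. Every $c\in C^L$ is attained, by taking bus angles $(m+1)\sum_j\beta^js^j$, where $s^j$ is a potential for $c^j$ with entries in $\{0,\dots,p-1\}$. Thus $Q_N(G)$ realizes $S_L$. Apply Lemma 4 and let $p\to\infty$. ∎

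## 4 Conclusion

Over a common positive interval, a substitution-closed class of multilinear sums has polynomial-size linear or SOC hull formulations exactly when its rank-width is bounded. In that case, linking extreme-point multipliers on shared products is sufficient. For each fixed pattern of width $k\ge2$, the optimal exponent under substitution lies between $k/2$ and $2k$.

The bounds in Theorems 2 and 6 are asymptotic in $N$, concern exact hulls, and do not cover general semidefinite formulations. Extending them to semidefinite formulations and determining the exact exponent remain open.
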